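# Delay Tests Independent of the Network Size for Consensus-Based Estimators with Stable Local Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single time-scale networked estimator can be stable when every link has the largest delay and unstable when some links are faster. This paper asks how many delay values per link must be examined instead. We assume an invertible plant, fixed known delays compensated by prediction, and local (link-free) loops of spectral radius at most $\gamma<1$. If all plant eigenvalues have modulus above one, stability for all delays in one window of fixed width, placed a fixed distance above $\bar\tau$, implies stability for all delays up to $\bar\tau$. The delay margin then equals a structured-singular-value margin up to an additive constant. If the plant is diagonalizable with eigenvalues of modulus one and the structured singular value exceeds $1+\varepsilon$, delays below a fixed bound already destabilize the estimator. The constants are not explicit, but they depend only on the plant matrix, $\gamma$ and $\varepsilon$, and not on the number of sensors or links.

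**Keywords:** Distributed estimation, consensus, heterogeneous time-delays, structured singular value, zero-free polynomials

## I. Introduction

Delays in a sensor network usually differ from link to link, while the designer often knows only an upper bound on them. Doostmohammadian, Khan, Pirani and Charalambous [1] proposed a single time-scale estimator for this setting, since applied to target tracking in [2], [3]. Each sensor predicts the delayed estimates of its neighbors forward, averages them, and corrects the result with its own measurement. Stability is checked in [1] through one homogeneous delay. That check does not cover unequal delays (Section IV). This raises the question of which delays must be checked, and whether larger networks require more of them.

The literature on delay-independent stability replaces each delay by a free complex phase. This leads to diagonal dominance for scalar nodes [4], and in general to spectral conditions related to the structured singular value [5], [6], [7]. The converse arguments realize a bad choice of phases by delays fitted to the given system; in [8] the delays are hierarchically large. With bounded integer delays, each phase can only be approximated. These errors may accumulate over the links, and the spectral radius of a large non-normal matrix is very sensitive to them. We know of no earlier converse for matrix-valued nodes that is uniform in the number of links.

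This paper proves such a converse for invertible plants whose local loops have spectral radius at most $\gamma<1$:

- Stability on a window of delays of fixed width bounds the spectral radius of the loop matrix over all phases by a constant (Theorem 1).
- If all modes are strictly unstable, one such window, a fixed distance above $\bar\tau$, certifies every delay up to $\bar\tau$. This determines the delay margin up to an additive constant (Theorem 2).
- For diagonalizable plants with unimodular eigenvalues, the constant tends to one as the tested range grows, uniformly over networks (Theorem 3).

The proofs have two parts. A Landau-type estimate limits the influence of a single link; it adapts the potential-theoretic method of Eremenko and Sodin [9], [10]. An induction then frees the links one at a time with no accumulated loss. Inductions on ratios are familiar from zero-freeness proofs for partition functions [11].

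The closest discretization result is that of Becker, Klein, Slote, Volberg and Zhang [12]. It compares the uniform norms of a polynomial on a grid and on the polytorus, with a loss exponential in the total degree. Here the object is the zero set, and the total degree grows with the network. Corollary 1 gives the corresponding statement for the spectral radius.

*Paper organization:* Section II sets up the model and the problem. Section III contains the main results, Section IV gives two examples, and Section V concludes. The single-link lemmas are proved in the Appendix.

## II. The Framework

### A. System-Output Model

Consider $x_k=Ax_{k-1}$ with $x_k\in\mathbb R^n$ and $\det A\ne0$. Sensor $i\in\{1,\dots,N\}$ measures $y^i_k=C_ix_k$. Noise is omitted because it does not affect Schur stability. Let $\mathcal E$ be the set of links $e=(j,i)$ between distinct sensors, $\mathcal N_i$ the in-neighborhood of $i$, and $P=(p_{ij})$ the row-stochastic weight matrix. We write $\rho$ for the spectral radius and $\mathbb D$ for the open unit disc, and use Euclidean norms.

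### B. Delay Model and Estimator

A *profile* assigns a fixed integer delay $\tau_{ij}\ge0$ to every link. The estimator of [1], indexed as in its augmented form, is

$$\hat x^i_{k|k-1}=p_{ii}A\hat x^i_{k-1|k-1}+\sum_{j\in\mathcal N_i}p_{ij}A^{\tau_{ij}+1}\hat x^j_{k-1-\tau_{ij}|k-1-\tau_{ij}},$$

$$\hat x^i_{k|k}=\hat x^i_{k|k-1}+K_iC_i^\top\big(y^i_k-C_i\hat x^i_{k|k-1}\big).$$

With $B_{ij}=p_{ij}(I-K_iC_i^\top C_i)$ and $H_i=B_{ii}A$, the errors obey

$$\mathbf e^i_k=H_i\mathbf e^i_{k-1}+\sum_{j\in\mathcal N_i}B_{ij}A^{\tau_{ij}+1}\mathbf e^j_{k-1-\tau_{ij}}.\tag{1}$$

Our theorems hold for (1) with complex $A$ and arbitrary complex $n\times n$ blocks $B_{ij}$. In particular, $A=I$ covers the plain augmented form of a block matrix.

**Assumption 1.** The local loops satisfy $\rho(H_i)\le\gamma<1$ for all $i$.

No bound is placed on the norms of the blocks or on the node degrees.

For $n\times n$ matrices $X=(X_e)_{e\in\mathcal E}$, define

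$$F(w,X)=\det\big(I-w\,\mathrm{blockdiag}(H_i)-[B_{ij}X_{ij}]\big),$$

where the last matrix has zero blocks outside $\mathcal E$. A profile is *stable*, meaning that (1) is Schur stable, exactly when $F\big(w,((wA)^{\tau_e+1})_e\big)\neq0$ for $|w|\le1$.

A *window* $[a,b]$ is stable if every profile with all its delays in $[a,b]$ is stable. The *delay margin* $\tau^*$ is the supremum of the $\bar\tau$ for which $[0,\bar\tau]$ is stable.

### C. Preliminaries on the Structured Singular Value

Let $\chi_i(w)=\det(I-wH_i)$ and $G(w,X)=[(I-wH_i)^{-1}B_{ij}X_{ij}]$. Then

$$F(w,X)=\prod_i\chi_i(w)\cdot\det\big(I-G(w,X)\big).\tag{2}$$

Define

$$\mu(\bar\tau)=\max\Big\{\rho\big(G(w,(u_eA^{\tau_e+1})_e)\big):\ |w|\le1,\ |u_e|\le1,\ 0\le\tau_e\le\bar\tau\Big\},$$

and put $\mu(\infty)=\sup_{\bar\tau}\mu(\bar\tau)$. Let $\tau_\mu$ be the supremum of the $\bar\tau$ with $\mu(\bar\tau)<1$. Each of $\tau^*$ and $\tau_\mu$ is set to $-1$ when no $\bar\tau$ qualifies. By (2), $\mu(\bar\tau)<1$ makes $[0,\bar\tau]$ stable, so $\tau_\mu\le\tau^*$.

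### D. Problem Statement

The problem is to reverse this implication using a number of delay values that does not depend on the network.

## III. Stability Tests in Presence of Heterogeneous Delays

Throughout, $\Gamma$ denotes a positive constant that depends only on $A$ and may change from line to line.

We first make $F$ affine in each link. Let $\mathcal Y=\{uA^j:u\in\mathbb C,\ j\in\mathbb Z\}$. For $1\le\ell\le n$, the $\ell\times\ell$ minors of $A^j$, as sequences in $j$, span a shift-invariant space by the Cauchy–Binet formula. This space has a basis of sequences $j^t\Lambda^j$, where each $\Lambda$ is a product of $\ell$ eigenvalues of $A$. Collect these bases for all $\ell$ in one vector,

$$z(uA^j)=\big(u^\ell j^t\Lambda^j\big)_{(\ell,t,\Lambda)}\in\mathbb C^q.$$

Each coordinate of $z(Y)$ is a linear combination of minors of $Y$, so $z$ is a polynomial map with $z(0)=0$. Its coordinates and the constant $1$ are linearly independent on $\mathcal Y$.

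By Laplace expansion, $F$ is affine in the minors of each $X_e$. Hence, for fixed $w$ and $d$, $F(w,((wA)^dY_e)_e)$ is a *multi-affine* function of the vectors $z(Y_e)$, $Y_e\in\mathcal Y$. That is, it is affine in each vector separately.

Let $S\subset\mathbb C^q$ be finite and nonempty, and let $\beta>0$. We say that $S$ *$\beta$-controls* a set $S'$ if the following holds. Whenever $\psi(z)=a+b\cdot z$ satisfies $\psi\ne0$ and $\|b\|\le\beta|\psi|$ on $S$, it has no zero in $S'$, and

$$\sup_{S'}|\varphi/\psi|\le\max_S|\varphi/\psi|\qquad\text{for every affine }\varphi .$$

The constant in this inequality is exactly one, which removes the dependence on the number of links.

**Lemma 1.** *Let $S$ $\beta$-control $S'$, and let $f(z_1,\dots,z_m)$ be multi-affine. If*

$$f\neq0\quad\text{and}\quad\|\nabla_{z_e}f\|\le\beta|f|\ \text{ for all }e\tag{3}$$

*holds on $S^m$, then it holds on $(S')^m$.*

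*Proof.* Suppose (3) holds on $(S')^{l-1}\times S^{m-l+1}$. Fix all variables except $z_l$ in that set, and let $\psi$ be $f$ as a function of $z_l$. It meets the hypothesis in the definition, so it has no zero in $S'$.

For every $e$ and every unit vector $\xi$, the function $\varphi=\xi\cdot\nabla_{z_e}f$ is affine in $z_l$, and $|\varphi/\psi|\le\beta$ on $S$. The same bound therefore holds on $S'$. This gives (3) on $(S')^l\times S^{m-l}$. ∎

**Lemma 2.** *Suppose that $\|z\|\le\Delta$ on $S$ and that, for some $\kappa>0$,*

$$\max_{z\in S}\operatorname{Re}(b\cdot z)\ge\kappa\|b\|\qquad\text{for all }b\in\mathbb C^q.\tag{4}$$

*Then $S$ $\beta$-controls the closed ball of radius $\kappa/2$ about $0$, with $\beta=\kappa/(5\Delta^2)$.*

*Proof.* Rescale so that $\Delta=1$; then $\kappa\le1$. For $\psi$ as in the definition, $|a|\ge(1-\beta)|\psi|>0$ on $S$. Normalize $a=1$. Then $\|b\|\le\beta/(1-\beta)\le\theta:=\kappa/4$, so $\psi$ has no zero in the unit ball.

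Write $g=\varphi/\psi=\alpha+b'\cdot z/(1+b\cdot z)$. For $\|z\|\le\kappa/2$,

$$\operatorname{Re}\big(g(z)-\alpha\big)\le\frac{\kappa\|b'\|}{2(1-\theta)}\le\Big(\kappa-\frac{\theta}{1-\theta}\Big)\|b'\|\le\max_S\operatorname{Re}(g-\alpha).$$

Apply this to all unimodular multiples of $g$. ∎

**Lemma 3.** *For all but finitely many $\omega$ with $|\omega|=1$, there are an integer $c_1$, a number $\kappa>0$ and a closed disc $U$ centered at $\omega$ such that*

$$S_w=\{z((wA)^j):0\le j\le c_1\}$$

*satisfies (4) for every $w\in U$.*

*Proof.* After excluding finitely many $\omega$, the numbers $\omega^\ell\Lambda$ and their conjugates are all distinct. In particular, none is real. For $b\neq0$, the real sequence $\operatorname{Re}\big(b\cdot z((\omega A)^j)\big)$, $j\ge0$, is then a nonzero exponential polynomial. Its generating function has at least one pole and no real pole.

By Pringsheim's theorem, a power series with coefficients of one sign is singular at the positive point of its circle of convergence. So the sequence has a positive term. Compactness of the sphere $\|b\|=1$ gives $c_1$ and $\kappa$ at $\omega$. Continuity gives the disc $U$ after $\kappa$ is halved. ∎

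### A. A Window of Fixed Width

**Theorem 1.** *For every invertible $A$ there are an integer $c$ and a constant $\Gamma_A$, depending only on $A$, with the following property. If Assumption 1 holds and the window $[\tau,\tau+c]$ is stable for some $\tau\ge0$, then*

$$\rho\big(G(w,(A^{\tau+1}Y_e)_e)\big)\le\frac{\Gamma_A}{(1-\gamma)^n}\max_e\|Y_e\|\tag{5}$$

*for all $|w|\le2/(1+\gamma)$ and all $Y_e\in\mathcal Y$.*

*Proof.* *Choice of constants.* Take $c_0,\Pi,\delta_0,\Gamma_0$ from Lemma 5 (in the Appendix). Take $\omega,c_1,\kappa,U$ from Lemma 3, with $\Pi\ne0$ on $U$. Let $\Delta$ bound $S_w$ for $w\in U$, and take $\beta$ from Lemma 2. Fix $\sigma\in(0,1)$ such that

$$\Gamma_0\sigma|\Pi|^{-2}\le\min\{1,\ \beta/2,\ 1/(2\Delta)\}\quad\text{on }U.$$

Choose $d_0$ so that, for all $d\ge d_0$, the circle $|w|=\sigma^{1/d}$ has radius above $1-\delta_0$ and meets $U$ in an arc whose angle is bounded below independently of $d$. Put

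$$c=d_0+\max(c_0,c_1),\qquad d=\tau+1+d_0.$$

The exponents $d,\dots,d+\max(c_0,c_1)$ then correspond to delays in the stable window.

*Freeing the links.* Fix a link $e$ and give every other link $e'$ an exponent $d_{e'}\in[d,d+c_1]$. With $X_{e'}=(wA)^{d_{e'}}$ and $X_e=Y$, the function $F$ is a section in the sense of the Appendix, and Lemma 5 applies to it.

Now fix $w$ on the arc, and let $f$ be the multi-affine function representing $F(w,((wA)^dY_e)_e)$. At any point of $S_w^{\mathcal E}$, write $f=a+\tilde b\cdot z_e$. Lemma 5 gives $a\ne0$ and

$$\|\tilde b\|\le\min\{\beta/2,\ 1/(2\Delta)\}\,|a|.$$

Hence $|f|\ge|a|/2$, and (3) holds on $S_w^{\mathcal E}$. By Lemmas 1 and 2, $f\ne0$ whenever all $\|z(Y_e)\|\le\kappa/2$. This includes all $Y_e\in\mathcal Y$ with $\|Y_e\|\le1/\Gamma$.

The set $\mathcal Y$ is closed under multiplication by scalars and by powers of $A$, and $|w|^d=\sigma$. Therefore (2) gives

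$$\rho\big(G(w,(A^{\tau+1}Y_e)_e)\big)\le\Gamma\max_e\|Y_e\|\qquad\text{on the arc.}\tag{6}$$

*From the arc to the disc.* For fixed $Y$, let

$$\tilde G(w)=[\operatorname{adj}(I-wH_i)B_{ij}A^{\tau+1}Y_{ij}].$$

This is a matrix polynomial of degree at most $n-1$. It equals the matrix in (6) with $Y_{ij}$ replaced by $\chi_i(w)Y_{ij}$. Since $|\chi_i|\le2^n$ on the arc, $\rho(\tilde G)\le\Gamma\max_e\|Y_e\|$ there.

By the Bernstein–Walsh inequality [13], a polynomial of degree $k$ bounded by $1$ on the arc is bounded by $\Gamma^k$ on $|w|\le2$. Apply this to $\operatorname{tr}\tilde G^l$, and use

$$|\operatorname{tr}\tilde G^l|\le Nn\,\rho(\tilde G)^l,\qquad \rho(\tilde G)=\limsup_{l\to\infty}|\operatorname{tr}\tilde G^l|^{1/l}.$$

The factor $Nn$ disappears in the limit, so $\rho(\tilde G(w))\le\Gamma\max_e\|Y_e\|$ on $|w|\le2$.

Finally, if $|w_1|\le2/(1+\gamma)$, then $|\chi_i(w_1)|\ge((1-\gamma)/2)^n$. Applying the last bound to $Y_{ij}/\chi_i(w_1)$ at $w=w_1$ gives (5). ∎

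### B. Delay Margin for Unstable Plants

**Theorem 2.** *Let all eigenvalues of $A$ have modulus above one, and let Assumption 1 hold. Let $c$ be as in Theorem 1. There is an integer $s=O\big(1+\log\frac1{1-\gamma}\big)$, with implied constant depending only on $A$, such that for every $\bar\tau\ge0$,*

$$[\bar\tau+s,\ \bar\tau+s+c]\text{ stable}\ \Longrightarrow\ \mu(\bar\tau)<1\ \Longrightarrow\ [0,\bar\tau]\text{ stable}.$$

*Consequently, $\tau_\mu\le\tau^*\le\tau_\mu+s+c$.*

*Proof.* Choose $s\ge0$ with $\|A^{-j}\|<(1-\gamma)^n/\Gamma_A$ for all $j\ge s$, and put $\tau=\bar\tau+s$. For $\tau_e\le\bar\tau$ and $|u_e|\le1$, write

$$u_eA^{\tau_e+1}=A^{\tau+1}\big(u_eA^{-(\tau-\tau_e)}\big).$$

Then (5) gives $\mu(\bar\tau)<1$, and (2) gives the second implication. If $\tau^*\ge s+c$, apply this to every $\bar\tau\le\tau^*-s-c$. Otherwise the upper bound follows from $\tau_\mu\ge-1$. ∎

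### C. Neutrally Stable Plants

For random walks and undamped oscillations, shortening a delay does not reduce the gain of a link. The constant in (5) must therefore be brought close to one.

**Theorem 3.** *Let $A$ be diagonalizable with all eigenvalues of modulus one. For every $\gamma<1$ and $\varepsilon>0$ there is $\bar\tau=\bar\tau(A,\gamma,\varepsilon)$ such that, under Assumption 1, stability of $[0,\bar\tau]$ implies $\mu(\infty)\le1+\varepsilon$.*

Thus $\mu(\infty)<1$ makes every profile stable, whereas $\mu(\infty)>1+\varepsilon$ forces an unstable profile bounded by $\bar\tau$, on a network of any size.

*Proof.* After a common change of basis, $A$ is diagonal and unitary. Let $\mathcal T$ be the closure of the group $\{uA^j:|u|=1\}$, and let

$$\mathcal T_t=\{uW:|u|\le t,\ W\in\mathcal T\}.$$

The representations in terms of $z$ extend to these sets by continuity. By Kronecker's theorem, the positive powers of $\omega A$ are dense in $\mathcal T$ for all but countably many unimodular $\omega$.

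Fix $X_e=u_eA^{\tau_e+1}$ with $|u_e|\le1$, and put $v(w)=\log\rho(G(w,X))$. This function is subharmonic, because the logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini's theorem [13]). If $\bar\tau\ge c$, Theorem 1 gives $v\le L$ on $|w|\le R_\gamma:=2/(1+\gamma)$, for some $L=L(A,\gamma)>0$. Put $\varepsilon_0=\frac13\log(1+\varepsilon)$. We show that $v\le3\varepsilon_0$ on $|w|\le1$.

Fix $t_2=e^{-\varepsilon_0}<t_1<t_0<1$. Suppose $\psi=a+b\cdot z(Y)$ has no zero on $\mathcal T_{t_0}$. Factoring $u\mapsto\psi(uW)$ gives

$$(1-t_1/t_0)^n\le|\psi/a|\le2^n\quad\text{on }\mathcal T_{t_1}.$$

By equivalence of norms, $\|b\|\le\beta|\psi|$ there, with $\beta=\beta(A,t_0,t_1)$. Take $\eta\le t_1$ from Lemma 7 for these values.

Let $\Theta_D$ be the set of $\omega$ whose first $D$ powers of $\omega A$ are $\eta/3$-dense in $\mathcal T$. Any $D$ consecutive powers are then equally dense. The measure of the complement of $\Theta_D$ tends to zero as $D\to\infty$. Make the following choices in order.

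1. Choose $r_1<1$ with $L\log(1/r_1)/\log(R_\gamma/r_1)\le\varepsilon_0$.
2. Choose $D$ so that, for every $r\in[(1+r_1)/2,1)$, the complement of $r\Theta_D$ in the circle $|w|=r$ has harmonic measure at most $\varepsilon_0/L$ from each point of $|w|\le r_1$.
3. Choose such an $r$ with $D(1-r)\le\eta/3$.
4. Choose $\nu>\max(c,D)$ with $r^{\nu-D}\le\eta/3$, large enough for Lemma 6 with parameters $r,t_0$. Put $\bar\tau=\nu-1$.

For $w\in r\Theta_D$, consider

$$\Sigma=\{(wA)^d:1\le d\le\nu,\ r^d\le t_1\}.$$

Over $D$ consecutive exponents the modulus changes by at most $\eta/3$, and the moduli descend below $\eta/3$. So $\Sigma$ is $\eta$-dense in $\mathcal T_{t_1}$.

Lemma 6, applied to each link with the others fixed, gives (3) on $z(\Sigma)^{\mathcal E}$. By Lemmas 1 and 7, $F(w,\cdot)$ has no zero on $\mathcal T_{t_2}^{\mathcal E}$. Hence $v\le\varepsilon_0$ on $r\Theta_D$.

Subharmonicity and choice 2 give $v\le2\varepsilon_0$ on $|w|\le r_1$. The three-circles inequality and choice 1 then give $v\le3\varepsilon_0$ on $|w|\le1$. ∎

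### D. A Delay-Free Consequence

The same argument discretizes the complex structured singular value.

**Corollary 1.** *For each $n$ there is $\Gamma_n$ such that any number of square matrices $E_e$, of any common size and each of rank at most $n$, satisfy*

$$\max_{|u_e|\le1}\rho\Big(\sum_eu_eE_e\Big)\le\Gamma_n\max_{u_e^{2n+1}=1}\rho\Big(\sum_eu_eE_e\Big).$$

*Proof.* By scaling, it suffices to bound the left side when the maximum on the right is below one. The determinant $\det(I-w\sum_eu_eE_e)$ is multi-affine in $z_e=(u_e,\dots,u_e^n)$. Let $S$ consist of these vectors at the $(2n+1)$th roots of unity. On $S$, $\operatorname{Re}(b\cdot z)$ has mean zero and mean square $\|b\|^2/2$, so (4) holds.

Fix all but one variable at roots of unity. The last variable gives $2n+1$ functions $\phi_j(w)$, zero-free in $\mathbb D$, with $\phi_j(0)=1$. By Lagrange interpolation, any $n+1$ of them bound all the others up to a constant.

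Put $h_j=\log(\phi_j/\phi_0)$. Lemma 4 gives $|h_j'|=O(1+\max_l|h_l|)$ on $|w|\le1/2$, and Grönwall's inequality gives $h_j=O(|w|)$. The implied constants depend only on $n$. So (3) holds, with $\beta$ from Lemma 2, at a small $w>0$ depending only on $n$. Lemmas 1 and 2 now exclude zeros when all $|u_e|$ are below a constant depending only on $n$. ∎

### E. Discussions

1. Theorem 3 gives a finite test for tolerance of all delays. Multiply the blocks $B_{ij}$, $i\ne j$, by $1+2\varepsilon$, and check the window $[0,\bar\tau]$. Passing implies $\mu(\infty)<1$ for the original estimator. Every estimator with $\mu(\infty)<1/(1+2\varepsilon)$ passes.
2. Theorem 2 extends to $A=\mathrm{blockdiag}(A_u,A_s)$, with $A_u$ as in that theorem and $\rho(A_s)<1$, if the gains correct only the unstable coordinates. Then (1) is block triangular. Its stable part contracts for every profile, because $P$ is stochastic and $A_s$ is a contraction in a suitable norm. The theorem applies to the other part, with $\mu$ computed from that part.
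3. For $A=I$, a window of $2n+1$ values suffices in Theorem 1 once $\tau$ exceeds a constant depending on $n$. In the proofs, take $J=\{0,\dots,2n\}$, $\omega=e^{2\pi i/(2n+1)}$, $c_1=2n$ and $d=\tau+1$.
4. The theorems bound the number of delay values per link. A window still contains exponentially many profiles, and no efficient algorithm is claimed. The related continuous-time problems are NP-hard [14].

## IV. Examples

*One delay value is not enough.* Let $n=1$, $A=2$ and $C_i=1$. Join sensor $0$ in both directions to sensors $1$ and $2$, with

$$p_{01}=p_{02}=\tfrac12,\qquad p_{10}=p_{20}=1,\qquad K_1=2,\qquad K_0=K_2=0.$$

With $T_i=\tau_{0i}+\tau_{i0}+2$, the characteristic function is

$$1+\tfrac12(2w)^{T_1}-\tfrac12(2w)^{T_2}.$$

Every homogeneous profile is deadbeat, and the test matrix of [1, Theorem 1] is nilpotent for every delay. A single unit delay with $T_1=2$ and $T_2=3$ gives $1+2w^2-4w^3$, which has a root in $(0,1)$.

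Given any $\bar\tau\ge1$, replace $P$ by $(1-\delta)P+\delta I$ with $\delta>0$ small. The self-weights are now positive. By continuity, all homogeneous tests up to $\bar\tau$ still pass, and the unequal profile stays unstable. So [1, Theorem 1] fails for heterogeneous delays, and the window in Theorem 2 cannot have width zero.

*The dependence on $\gamma$ is needed.* Take two sensors with $n=1$, $A=1$, $B_{11}=\gamma$, $B_{12}=1-\gamma$, $B_{21}=-g$ and $B_{22}=0$, where $g>1$. With $T=\tau_{12}+\tau_{21}+2$, the characteristic function is

$$1-\gamma w+(1-\gamma)gw^T.$$

For bounded $T$ and $\gamma\to1$, its only root in $|w|\le2$ is $1+(1-\gamma)(1+g)+o(1-\gamma)$. Any given finite window is therefore stable for $\gamma$ near one, although $\mu(0)\ge\sqrt g$. Hence the bounds in Theorems 1 and 3 cannot be uniform in $\gamma$.

## V. Conclusions and Future Directions

A single homogeneous delay does not certify the estimator. When all modes are strictly unstable and the local loops have spectral radius at most $\gamma<1$, a shifted window of fixed width does, however large the network is. For diagonalizable plants with unimodular eigenvalues, a bounded range of delays exposes every violation of the small-gain condition by a fixed factor.

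Two questions remain. Several steps use compactness, so we have no explicit constants and no rate in Theorem 3. Also, when the gains couple stable and unstable modes, Theorem 1 holds but does not determine the margin, since profiles mixing very short and very long delays may then matter.

## Appendix

The first lemma is a harmonic form of Landau's theorem. Its proof follows the method of [9], [10].

**Lemma 4.** *Let $v_1,\dots,v_m$ be harmonic in $\mathbb D$, let $V=\max_jv_j$, and let $L>0$. Suppose that at every point more than $m/2$ of the $v_j$ are at least $V-L$. Then, with an implied constant depending only on $m$,*

$$|\nabla(v_i-v_j)(0)|=O\big(L+V(0)-\min_lv_l(0)\big).$$

*Proof.* We first show that the Riesz measure of $V$ gives mass $O(L)$ to $\frac12\mathbb D$. Otherwise there is a sequence of examples with $L=1$ in which this mass tends to infinity.

In each example, consider the discs with center $a$, $|a|<3/4$, and radius $(3/4-|a|)/4$. Choose one whose mass $M$ is at least half the supremum of their masses. Both its double and $\frac12\mathbb D$ are covered by a bounded number of such discs. Hence $M\to\infty$, and the doubled disc has mass $O(M)$.

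Rescale the doubled disc to $\mathbb D$. Subtract the least harmonic majorant of $V$ on it from every function, and divide by $M$. Now all $v_j\le0$, and $-V$ is a Green potential of bounded mass, so it is bounded in $L^1$.

Along a subsequence, each $v_j$ converges locally uniformly to a harmonic function or to $-\infty$, and not all tend to $-\infty$. Thus $V$ converges locally uniformly to the maximum $V_\infty$ of the limits. At every point, a majority of the limits attain $V_\infty$.

By Baire's theorem, some majority of the limits coincide on an open set, and hence everywhere. Any two majorities intersect, so $V_\infty$ equals their common value and is harmonic. But its Riesz measure has mass at least one on the closure of $\frac12\mathbb D$, a contradiction.

Return to the original functions, and let $\widehat V$ be the least harmonic majorant of $V$ on $\frac12\mathbb D$. By the mass bound, $\widehat V-V$ has mean $O(L)$ on $\frac14\mathbb D$. So some $\widehat V-v_l$ is $O(L)$ at some point there, and by Harnack's inequality also at $0$.

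Every nonnegative harmonic function $\widehat V-v_j$ is therefore $O(L+V(0)-\min_lv_l(0))$ at $0$. Its gradient at $0$ is at most four times its value there. ∎

A *section* is a function

$$\psi(w,Y)=a(w)+b(w)\cdot z(Y),$$

with $a,b$ holomorphic in $\mathbb D$ and $a(0)=1$. For $d\ge1$, put $\phi_d(w)=\psi(w,(wA)^d)$.

**Lemma 5.** *There are an integer $c_0$, a nonzero polynomial $\Pi$, and constants $\Gamma_0$ and $0<\delta_0\le1/4$, all depending only on $A$, such that $\Pi\ne0$ on $1-2\delta_0<|w|<1$ and the following holds. Let $\phi_d,\dots,\phi_{d+c_0}$ be zero-free in $\mathbb D$, and write*

$$\psi(w,(wA)^dY)=a(w)+\tilde b(w)\cdot z(Y).$$

*If $1-\delta_0<|w|<1$ and $\eta:=\Gamma_0|w|^d|\Pi(w)|^{-2}\le1$, then $a(w)\ne0$ and $\|\tilde b(w)\|\le\eta|a(w)|$.*

*Proof.* *Exponents in general position.* Choose $M\ge1$ so that the $M$th powers of the eigenvalues generate a torsion-free group. Restrict $1$ and the coordinates of $z(uA^j)$ to $j\in M\mathbb Z$, and list the distinct functions obtained as $g_1=1,g_2,\dots,g_R$. Put $\mathbf v_j(w)=(g_l(w^j,j))_{l\le R}$.

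Take $w_0$ transcendental over the field generated by the eigenvalues. As sequences on $M\mathbb N$, the entries of $\mathbf v_j(w_0)$ are linearly independent exponential polynomials whose bases generate a torsion-free group. Such sequences form an integral domain. Therefore no finite union of hyperplanes contains all the $\mathbf v_j(w_0)$.

We can thus choose $J\subset M\mathbb N$ greedily, with $|J|=2R-1$, so that any $R$ of the vectors $\mathbf v_j(w_0)$, $j\in J$, are independent. Let $\Pi(w)$ be the product of the corresponding $R\times R$ determinants, and fix $\delta_0$ as in the statement. Put $c_0=\max J+M-1$. By Cramer's rule, for $|w|\le1$ and every $R$-element set $I\subset J$,

$$|\Pi(w)|\,\|\mathbf x\|\le\Gamma\max_{j\in I}|\mathbf x\cdot\mathbf v_j(w)|\qquad(\mathbf x\in\mathbb C^R).\tag{7}$$

*A differential inequality.* Fix $0\le s<M$. For $j\in M\mathbb Z$, expand

$$\psi(w,(wA)^{d+s}uA^j)=\sum_lx_l(w)g_l(u,j).$$

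Then $x_1=a$, and $\phi_{d+s+j}=\mathbf x\cdot\mathbf v_j$ for $j\in J$. Fix $j_0\in J$, and let

$$h_j=\log(\phi_{d+s+j}/\phi_{d+s+j_0}),\qquad h_j(0)=0.$$

Each $h_j$ vanishes to order at least $d$ at $0$, because $\phi_{d+s+j}-a$ does.

By (7), at each point at least $R$ of the $2R-1$ functions $\operatorname{Re}h_j$ lie within $\log(\Gamma/|\Pi|)$ of their maximum. Let $\delta=1-|w|<\delta_0$. All zeros of $\Pi$ are at distance at least $\delta$ from $w$. Hence $\delta|\Pi'(w)|\le\Gamma|\Pi(w)|$, and $|\Pi|$ varies by a bounded factor on the disc of radius $\delta/2$ about $w$. Lemma 4 on that disc gives

$$\delta|h_j'(w)|\le\Gamma\Big(\log\frac{\Gamma}{|\Pi(w)|}+\max_l|h_l(w)|\Big).$$

Since $|\Pi|\log(\Gamma/|\Pi|)$ is bounded, there is a constant $\Gamma_1$ with

$$\delta\,|(\Pi h_j)'(w)|\le\Gamma_1\big(1+\max_l|\Pi h_l(w)|\big).\tag{8}$$

*Using the zero of order $d$.* Let $Q(r)$ be the maximum of all $|\Pi h_l|$ on $|w|=r$. Schwarz's lemma for $(\Pi h_l)'$ and integration along radii give

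$$d\,Q(r)\le\max_l\max_{|w|=r}|(\Pi h_l)'|.$$

With (8), this yields $d(1-r)Q(r)\le\Gamma_1(1+Q(r))$ for $1-\delta_0<r<1$.

Now let $w$ be as in the statement. If $\Gamma_0$ is large, $\eta\le1$ forces $d(1-|w|)\ge2\Gamma_1$. So $r=1-2\Gamma_1/d$ satisfies $r\ge|w|$, $r^d\ge e^{-4\Gamma_1}$ and $Q(r)\le1$. Schwarz's lemma then gives

$$|\Pi h_j(w)|\le e^{4\Gamma_1}|w|^d.$$

For large $\Gamma_0$ this makes $|h_j(w)|\le1$. Apply (7) to $\mathbf x/\phi_{d+s+j_0}-(1,0,\dots,0)$, whose product with $\mathbf v_j$ is $e^{h_j}-1$. This vector has norm at most $\Gamma|w|^d|\Pi(w)|^{-2}$, which is at most $1/2$ for large $\Gamma_0$. Hence $a(w)\ne0$ and

$$|x_l(w)|\le\Gamma|w|^d|\Pi(w)|^{-2}|a(w)|\qquad(l\ge2).$$

Up to bounded powers of $w$, these $x_l$ are the coefficients of the restriction of $\tilde b\cdot z(uA^j)$ to $j\in s+M\mathbb Z$. The map from $\tilde b$ to its $M$ restrictions is linear, injective and depends only on $A$. Enlarging $\Gamma_0$ once more proves the claim. ∎

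In the last two lemmas, $A$ is diagonal and unitary, and $\mathcal T_t$ is as in the proof of Theorem 3.

**Lemma 6.** *For all $r,t<1$ there is $\nu$ such that every section with $\phi_1,\dots,\phi_\nu$ zero-free in $\mathbb D$ satisfies $\psi(w,Y)\ne0$ for $|w|\le r$ and $Y\in\mathcal T_t$.*

*Proof.* Suppose there is a counterexample $\psi_\nu$ for each $\nu$. Fix $0<\eta_1\le1$ with $\eta_1\|z\|\le1/2$ on $\mathcal T_1$. For $1-\delta_0<|w|<1$, let $d(w)$ be the least $d\ge1$ with $\Gamma_0|w|^d|\Pi(w)|^{-2}\le\eta_1$. By minimality, $|w|^{d(w)}\ge|\Pi(w)|^2/\Gamma$. For $\nu\ge d(w)+c_0$, Lemma 5 gives

$$|\psi_\nu(w,Y)/a_\nu(w)-1|\le1/2\qquad\text{for }Y\in\mathcal T_{|w|^{d(w)}}.$$

Since $\psi_\nu(w,uW)$ has degree at most $n$ in $u$, it follows that $\|b_\nu/a_\nu\|\le\Gamma|\Pi|^{-2n}$ at $w$.

On each circle about $0$ in the annulus, $d(w)$ is bounded by some $d^*$. For large $\nu$, Rouché's theorem applied to $\phi_{d^*}$ and $a_\nu$ shows that $a_\nu$ has no zero inside that circle.

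By Montel's theorem, a subsequence of $\psi_\nu/a_\nu$ converges locally uniformly to a section $\psi=1+b(w)\cdot z(Y)$, with $\Pi^{2n}b$ bounded. By Hurwitz's theorem, all its $\phi_d$ are zero-free. Moreover, $\psi(w_1,u_1W)=0$ for some $|w_1|\le r$, $|u_1|\le t$ and $W\in\mathcal T$.

Let $\lambda(w)$ be the largest modulus of a root of the monic polynomial $x^n\psi(w,W/x)$. It is the spectral radius of a holomorphic companion matrix. So $\log^+\lambda$ is subharmonic and at most $\Gamma(1+\log^+|\Pi|^{-1})$. Also $\lambda(w_1)>1$.

For almost every unimodular $\omega$, the function $b$ has a nontangential limit $b^*$ at $\omega$ by Fatou's theorem, and $(\omega A)^{d_l}\to W$ for some $d_l\to\infty$. Then

$$\phi_{d_l}(\omega e^{-\zeta/d_l})\longrightarrow1+b^*\cdot z(e^{-\zeta}W)$$

locally uniformly on $\operatorname{Re}\zeta>0$. The limit tends to $1$ as $\zeta\to+\infty$, so it is zero-free by Hurwitz's theorem. Hence $\log^+\lambda$ has radial limit zero almost everywhere.

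Near the unit circle, $|\Pi(r'\omega)|\ge|\Pi(\omega)|/\Gamma$, and $\log|\Pi(\omega)|$ is integrable. Dominated convergence in the Poisson inequality gives $\log^+\lambda(w_1)=0$, a contradiction. ∎

**Lemma 7.** *For $0<t_2<t_1$ and $\beta>0$ there is $\eta>0$ such that $z(\Sigma)$ $\beta$-controls $z(\mathcal T_{t_2})$ for every finite $\eta$-dense subset $\Sigma$ of $\mathcal T_{t_1}$.*

*Proof.* The map $z$ is Lipschitz on $\mathcal T_{t_1}$. So, for small $\eta$, any $\psi$ meeting the hypothesis on $z(\Sigma)$ satisfies $\psi\ne0$ and $\|b\|\le2\beta|\psi|$ on all of $z(\mathcal T_{t_1})$. Normalized by $a=1$, the functions obeying this inequality form a compact family of zero-free functions.

As in Lemma 2, it suffices to compare real parts of $g=b'\cdot z/\psi$ with $\|b'\|=1$. We claim that

$$\max_{\mathcal T_{t_2}}\operatorname{Re}g<\max_{\mathcal T_{t_1}}\operatorname{Re}g.$$

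If equality held, $g$ would be constant on the disc $u\mapsto uW$ through a maximizer in $\mathcal T_{t_2}$. The maximum would then be $g(0)=0$. The maximum principle on every other such disc would give $g\equiv0$, contradicting $b'\ne0$.

By compactness, the gap between the two maxima has a positive lower bound, and the functions $g$ are uniformly Lipschitz. For small $\eta$, the maximum over $\Sigma$ therefore exceeds the maximum over $\mathcal T_{t_2}$. ∎
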